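\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{Lyapunov's two methods for nabla Riemann--Liouville systems
of time varying order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when Lyapunov's methods are valid for nabla
Riemann--Liouville systems whose order $\alpha_k$ varies in a compact
subinterval of $(0,1)$. First, the orders for which the usual Lyapunov
inequalities hold are characterized, which settles a case left open by Wei,
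Chen, Liu and Wang. Next, let $\eta_k=|k^{1-\alpha_k}-k^{1-\alpha_{k-1}}|$.
A strict convex Lyapunov function always guarantees stability under small
persistent disturbances if and only if $\eta_k$ is bounded and tends to zero in
Ces\`aro mean. A Hurwitz linearization always does so if and only if $\eta_k$ is
bounded. Finally, critical exponents are found for undisturbed systems. In
particular, for any nonconstant periodic order, a Hurwitz linearization
guarantees local asymptotic stability of all autonomous $C^2$ systems if and only
if $\min_k\alpha_k>1/2$. Otherwise a scalar, analytic, globally contracting
vector field has unbounded solutions starting arbitrarily close to its
equilibrium.
\end{abstract}

\section{Introduction}

Fractional differences describe discrete processes with long memory, and a time
varying order describes a memory whose strength changes. The stability of a
nonlinear model of this kind is normally examined by one of Lyapunov's two
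methods. The direct method looks for a Lyapunov function, and the indirect
method examines the linearization.

For a constant order, both methods are well developed. The direct method rests
on an inequality that replaces the chain rule. It was found for quadratic
functions in \cite{Alikhanov,Aguila} and extended to convex functions in
\cite{Gomoyunov,Tuan}; see \cite{Shi} for recent work on the resulting stability
theorem. Discrete Riemann--Liouville systems were treated in
\cite{Wu,Wei2022}. The indirect method was justified for Caputo differential
equations in \cite{Cong}.

Wei, Chen, Liu and Wang \cite{Wei} gave five Lyapunov inequalities that have the
same form for the Caputo, Gr\"unwald--Letnikov and Riemann--Liouville nabla
differences. They noted that the first two definitions allow a time varying
order, and they left the third case open \cite[Section 3.2]{Wei}. The operator
in that case is the discrete counterpart of the variable order derivative of
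Samko and Ross \cite{Samko}. Its outer difference acts on the order as well as on
the state. In continuous time this is known to produce an additional memory term
with a logarithmic kernel \cite{Tavares}.

The inequalities are a means of proving stability, so the underlying question is
whether the stability theorems survive this additional term. We show that they
hold far beyond the range of the inequalities, but not always. For orders in an
interval $[\mu,\nu]\subset(0,1)$, the contributions are as follows.
\begin{enumerate}[i)]
\item The Lyapunov inequalities hold exactly under two monotonicity conditions,
which force $\alpha_k-\alpha_{k-1}=O(1/(k\log k))$ (Theorem \ref{T1}).
\item For each individual order sequence, we give a necessary and sufficient
condition for each of the two methods to guarantee stability under small
persistent disturbances (Theorems \ref{T2} and \ref{T3}).
\item For undisturbed systems, consider the class of all orders with
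$\alpha_k-\alpha_{k-1}=O(k^{-\rho})$, where $\mu<\nu$ and $0\le\rho\le1$. The
direct method with convex functions is valid throughout this class exactly when
$\mu+\rho>1$. The indirect method for autonomous $C^2$ systems is valid
throughout it exactly when $\mu+\rho>1/2$ (Theorems \ref{T4} and \ref{T5},
Corollary \ref{C1}).
\end{enumerate}
All stability conclusions are local. We know of no earlier necessary and
sufficient conditions of this kind for this operator.

Section \ref{S2} gives the definitions and three lemmas. Section \ref{S3}
contains the theorems and their proofs. Section \ref{S4} presents examples, and
Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}

The initial instant is $0$, state sequences vanish at negative times, and
$\nabla x(k)=x(k)-x(k-1)$. Throughout the paper,
\[
0<\mu\le\alpha_k\le\nu<1\quad(k\ge0),\qquad
\eta_k=\big|k^{1-\alpha_k}-k^{1-\alpha_{k-1}}\big|\quad(k\ge1).
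\]
The letters $c,C$ denote positive constants that do not depend on the time
indices, and $\asymp$ means comparable up to such constants. Put
$\omega_s(n)=(n+1)^{-s}$ for $n\ge0$ and $\omega_s(n)=0$ for $n<0$. Splitting a
convolution at its midpoint gives
\begin{equation}\label{conv}
\omega_t*\omega_s\le C\omega_s\qquad(t>1,\ 0\le s\le t).
\end{equation}
Let $h_0=1$ and, for $n\ge1$,
\[
h_n(s)=\prod_{i=1}^n\Big(1-\frac si\Big),\qquad
p_n(s)=h_{n-1}(s)-h_n(s)=\frac sn\,h_{n-1}(s).
\]
Uniformly in $s\in[\mu,\nu]$, one has
\begin{equation}\label{hp}
h_n(s)\asymp\omega_s(n),\qquad 0<p_n(s)\le C\omega_{1+\mu}(n),\qquad
\sum_{n>m}p_n(s)=h_m(s).
\end{equation}

\begin{definition}[{\cite[Section 3.2]{Wei}}]
The fractional sum of order $1-\alpha_k$ is
\[
\I x(k)=\sum_{j=0}^kh_{k-j}(\alpha_k)x(j).
\]
The Riemann--Liouville and Gr\"unwald--Letnikov differences of order $\alpha_k$
are $\R=\nabla\I$ and $\G=\I\nabla$, respectively.
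\end{definition}

Summation by parts gives
\[
\G x(k)=x(k)-\bar x(k),\qquad \bar x(k)=\sum_{n=1}^kp_n(\alpha_k)x(k-n).
\]
The commutator $\E=\G-\R$ vanishes for a constant order. In general,
\[
\E x(k)=\sum_{n=1}^{k-1}d_{k,n}\,x(k-1-n),\qquad
d_{k,n}=h_n(\alpha_{k-1})-h_n(\alpha_k).
\]
Note that $d_{k,0}=0$. We study the system
\begin{equation}\label{sys}
\R x(k)=f(k,x(k))+u(k),\qquad k\ge1,
\end{equation}
where $x(0)\in\mathbb R^\kappa$ is given, $f$ is continuous in $x$, and $u$ is a
disturbance.

\begin{definition}\label{D2}
System \eqref{sys} is a \emph{Lyapunov system} if there are a convex $C^1$
function $V$ and a continuous function $W$, both zero at the origin and positive
elsewhere, such that
\[
V'(x)f(k,x)\le-W(x)\quad\text{for all }k\text{ and }x.
\]
It is a \emph{Hurwitz system} if $f(k,x)=Ax+g(k,x)$, where all eigenvalues of $A$
have negative real part and $\sup_k|g(k,x)|=o(|x|)$ as $x\to0$.
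\end{definition}

For a Hurwitz system we use an inner product with
$\langle x,Ax\rangle\le-\lambda|x|^2$, where $\lambda>0$. Since \eqref{sys} is
implicit, it may have remote roots unrelated to the local dynamics. We discard
them by cutting off $g$ outside a small ball, so that
$|g(k,x)|\le\lambda|x|/2$ everywhere. A Hurwitz system is then a Lyapunov system
with $V=|x|^2$.

Each step of \eqref{sys} has the form $x-f(k,x)=z$. For a Lyapunov system,
convexity gives $V(x)\le V(x-tf(k,x))$ for $0\le t\le1$, and the sublevel sets of
$V$ are compact. Homotopy invariance of the Brouwer degree therefore shows that
each step is solvable. Moreover, every solution satisfies
\begin{equation}\label{step}
V(x(k))\le V\big(\bar x(k)+\E x(k)+u(k)\big).
\end{equation}

\begin{definition}
The system is \emph{totally stable} if for every $\varepsilon>0$ there is
$\delta>0$ such that all solutions with $|x(0)|\le\delta$ and
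$\sup|u|\le\delta$ satisfy $\sup|x|\le\varepsilon$. It is \emph{robustly
asymptotically stable} if, in addition, for some $\delta>0$ these solutions tend
to zero whenever $u(k)\to0$. Restricting both requirements to $u=0$ gives
ordinary \emph{asymptotic stability}.
\end{definition}

Total stability is the classical notion of stability under persistent
disturbances. For ordinary differential equations it follows from a strict
Lyapunov function \cite{Hahn}.

\begin{lemma}\label{L1}
For $1\le n<k$, the coefficient $d_{k,n}$ has the sign of
$\alpha_k-\alpha_{k-1}$, and
\begin{gather}
c\,\frac{\eta_k}{k}\le|d_{k,n}|\le C\eta_kk^{\nu-1}n^{-\nu},\label{d1}\\
|d_{k,n}-d_{k,n-1}|\le C|d_{k,n}|/n,\label{d2}\\
|d_{k,n}|\le C_\beta|\alpha_k-\alpha_{k-1}|\,n^{-\beta}\qquad(0<\beta<\mu).
\label{d3}
\end{gather}
In particular, $\sum_{n=1}^{k-1}|d_{k,n}|\le C\eta_k$.
\end{lemma}
\begin{proof}
Uniformly in $s\in[\mu,\nu]$,
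\[
-h_n'(s)=h_n(s)\sum_{i=1}^n\frac1{i-s}\asymp n^{-s}\log(n+1),\qquad
|p_n'(s)|\le Cn^{-1-s}\log(n+1).
\]
Integration between $\alpha_{k-1}$ and $\alpha_k$ gives the sign, \eqref{d2} and
\eqref{d3}. For $1\le n<k$,
\[
c\,k^{-s}\log k\le n^{-s}\log(n+1)\le(k/n)^\nu k^{-s}\log k .
\]
The integral of $k^{-s}\log k$ over the same interval is $\eta_k/k$, which gives
\eqref{d1}.
\end{proof}

The next lemma says that $\E$ responds weakly to sequences with small averages.

\begin{lemma}\label{L2}
If $|v(j)|\le M$ and $|\sum_{i=0}^jv(i)|\le\theta Mk$ for all $0\le j<k$, then
\[
|\E v(k)|\le C\eta_kM\theta^{1-\nu}.
\]
\end{lemma}
\begin{proof}
We may assume $k\ge2$. The sums $\Sigma_n=\sum_{m=1}^nv(k-1-m)$ satisfy
$|\Sigma_n|\le2M\min(n,\theta k)$, and
\[
\E v(k)=d_{k,k-1}\Sigma_{k-1}+\sum_{n=1}^{k-2}(d_{k,n}-d_{k,n+1})\Sigma_n .
\]
By \eqref{d1} and \eqref{d2}, its norm is at most
\[
C\eta_kM\Big[\min(1,\theta)+k^{\nu-1}\sum_{n\ge1}n^{-1-\nu}\min(n,\theta k)\Big]
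\le C\eta_kM\theta^{1-\nu}.\qedhere
\]
\end{proof}

We shall combine Lemma \ref{L2} with the following consequence of \eqref{hp}:
\begin{equation}\label{sum}
\Big|\sum_{i=0}^j\R x(i)\Big|=|\I x(j)|\le C(j+1)^{1-\mu}\max_{i\le j}|x(i)|.
\end{equation}

\begin{lemma}\label{L3}
Let $\lambda>0$. The causal operator $(\G+\lambda)^{-1}$ preserves
nonnegativity, and $(\G+\lambda)^{-1}1\le1/\lambda$. For $0\le s\le1+\mu$ and
$j\ge0$,
\[
(\G+\lambda)^{-1}\omega_s(\cdot-j)\le C\omega_s(\cdot-j),
\]
where $C$ depends only on $\lambda,\mu,\nu$.
\end{lemma}
\begin{proof}
The equation $(\G+\lambda)z=e$ reads $(1+\lambda)z(k)=\bar z(k)+e(k)$, so the
first two claims follow by induction. For the last claim, a shift of the order
sequence reduces us to $j=0$.

Put $\phi(k)=(k+L)^{-s}$ with an integer $L\ge1$, and let $1\le n\le k$. If
$n\le(k+L)/2$, then $\phi(k-n)-\phi(k)\le C\phi(k)n/(k+L)$. Otherwise, with
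$m=k+L-n\ge L$,
\[
p_n(\alpha_k)\phi(k-n)\le C(k+L)^{-1-\mu}m^{-s}\le C\phi(k)m^{-1-\mu}.
\]
Summing over $n$ gives
\[
\G\phi(k)\ge-\sum_{n=1}^kp_n(\alpha_k)[\phi(k-n)-\phi(k)]\ge-CL^{-\mu}\phi(k).
\]
For large $L$ we obtain
$(\G+\lambda)\phi\ge\frac\lambda2\phi\ge\frac\lambda2L^{-s}\omega_s$. Since
$\phi\le\omega_s$, the claim follows.
\end{proof}

For the matrix of a Hurwitz system, $|(\Id-A)z|\ge(1+\lambda)|z|$. Hence
\begin{equation}\label{norm}
\G z=Az+e\quad\Longrightarrow\quad(\G+\lambda)|z|\le|e|.
\end{equation}

\section{Main Results}\label{S3}

\subsection{Lyapunov inequalities}

\begin{theorem}\label{T1}
For a fixed $k\ge1$, the following are equivalent.
\begin{enumerate}[i)]
\item $\R x^2(k)\le2x(k)\R x(k)$ for every real sequence $x$.
\item $\R[V(x)](k)\le V'(x(k))\R x(k)$ for every vector sequence $x$ and every
convex $C^1$ function $V$ with $V(0)=0$.
\item $h_k(\alpha_k)\le h_{k-1}(\alpha_{k-1})$ and
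$h_k(\alpha_k-1)\ge h_{k-1}(\alpha_{k-1}-1)$.
\end{enumerate}
For $k\ge2$, these conditions imply $|\alpha_k-\alpha_{k-1}|\le C/(k\log k)$.
\end{theorem}
\begin{proof}
Put $\pi_n=h_{n-1}(\alpha_{k-1})-h_n(\alpha_k)$. Since
$\sum_{n=0}^kh_n(s)=h_k(s-1)$,
\[
\R x(k)=\sum_{n=1}^k\pi_n[x(k)-x(k-n)]+\sigma x(k),
\]
where $\sigma=h_k(\alpha_k-1)-h_{k-1}(\alpha_{k-1}-1)$. Let
$D(y)=V(y)-V(x(k))-V'(x(k))(y-x(k))$, which is nonnegative. Then
\begin{equation}\label{breg}
V'(x(k))\R x(k)-\R[V(x)](k)=\sum_{n=1}^k\pi_nD(x(k-n))+\sigma D(0).
\end{equation}
Thus ii) holds if $\sigma$ and all $\pi_n$ are nonnegative, and ii) clearly
implies i). Conversely, i) with $x\equiv1$ gives $\sigma\ge0$, and i) with the
indicator of $k-n$ gives $\pi_n\ge0$.

Condition iii) says that $\pi_k\ge0$ and $\sigma\ge0$. It remains to show that
$\pi_k\ge0$ implies $\pi_n\ge0$ for $n<k$. If $\alpha_k\ge\alpha_{k-1}$, all
$\pi_n$ are positive. Otherwise $h_n(\alpha_k)/h_{n-1}(\alpha_{k-1})$ increases
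with $n$, because $1-\alpha_k/(n+1)>1-\alpha_{k-1}/n$. This proves the
equivalence.

For the last claim, take logarithms in iii). For $s\in[\mu-1,\nu]$ and $k\ge2$,
use $|\log h_k(s)-\log h_{k-1}(s)|\le C/k$ and
$-(\log h_{k-1})'(s)\ge c\log k$.
\end{proof}

\begin{remark}
Each of the five families in \cite[Theorem 2]{Wei} contains i) and follows from
ii). Here $r=2m/n>1$, and the powers $x^r$ and $x^{r-1}$ are read as $|x|^r$ and
$|x|^{r-1}\operatorname{sgn}x$. The first two families follow by applying ii) to
the sequences $x^m$ and $x^{r-1}$, and the others follow directly. Thus iii) is
the exact condition for each family.

Identity \eqref{breg} is a discrete form of the fundamental identity for
nonlocal derivatives; see \cite{Vergara}. With the weights $p_n(\alpha_k)$ and
$h_k(\alpha_k)$ in place of $\pi_n$ and $\sigma$, it gives, for every order,
\begin{equation}\label{GL}
\G[V(x)](k)\le V'(x(k))\G x(k).
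\end{equation}
This is the convex form of the Gr\"unwald--Letnikov inequalities of \cite{Wei}.
\end{remark}

\subsection{The indirect method}

\begin{theorem}\label{T2}
For a given order sequence, the following are equivalent.
\begin{enumerate}[i)]
\item $\sup_k\eta_k<\infty$.
\item Every Hurwitz system is robustly asymptotically stable.
\item The scalar system $\R x=-x+u$ is totally stable.
\end{enumerate}
\end{theorem}
\begin{proof}
i) $\Rightarrow$ ii). Consider first $\R x=Ax+w$ for $k\ge0$. Put
$M_k=\max_{j<k}|x(j)|$, with $M_0=0$, and $w_k^*=\max_{j\le k}|w(j)|$. Apply
Lemma \ref{L2} and \eqref{sum} to $x+A^{-1}w=A^{-1}\R x$. With
$\gamma=\mu(1-\nu)$, this gives
\[
|\E x(k)|\le C\omega_\gamma(k)(M_k+w_k^*)+C|\E w(k)|.
\]
Since $\G x=Ax+w+\E x$, it follows from \eqref{norm} that
\begin{equation}\label{lin}
\begin{split}
(1+\lambda)|x(k)|\le{}&\sum_{n=1}^kp_n(\alpha_k)|x(k-n)|
+C\omega_\gamma(k)(M_k+w_k^*)\\
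&+|w(k)|+C|\E w(k)|.
\end{split}
\end{equation}
The right side is always at most $C(M_k+w^*_k)$. Beyond a fixed time, it is at
most $(1+\lambda/2)M_k+Cw_k^*$. Induction gives the first of the estimates
\begin{equation}\label{gain}
\max_{j\le k}|x(j)|\le C_0w_k^*,\qquad \limsup|x|\le C_0\limsup|w|.
\end{equation}
For bounded $w$, the second follows by taking upper limits in \eqref{lin}. Indeed,
by \eqref{hp} and \eqref{d1}, the weight of any fixed past instant tends to zero
in both memory sums.

For a Hurwitz system, take $w(0)=(\Id-A)x(0)$ and $w(k)=g(k,x(k))+u(k)$ for
$k\ge1$. Choose $r_0>0$ such that $C_0|g(k,x)|\le|x|/2$ for $|x|\le r_0$. Let
$|x(0)|\le\delta$ and $\sup|u|\le\delta$. If $|x|\le r_0$ up to time $k$, then
\eqref{gain} gives $|x|\le C\delta$ up to time $k$, and \eqref{step} gives
$|x(k+1)|\le C'\delta$. For small $\delta$, induction proves
$\sup|x|\le C\delta$. If also $u\to0$, then \eqref{gain} gives
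$\limsup|x|\le\frac12\limsup|x|$, so $x\to0$.

ii) $\Rightarrow$ iii) is immediate.

iii) $\Rightarrow$ i). Let $x(0)=u(0)=0$ and $u(k)=1$ for $k\ge1$. By linearity
and total stability, $x$ is bounded. Hence $\E x=\G x+x-u$ is bounded. Lemma
\ref{L2} and \eqref{sum}, applied to $u-x=\R x$, give
$|\E(u-x)(k)|\le C\eta_kk^{-\gamma}$. On the other hand,
$|\E u(k)|\ge c\eta_k$ for $k\ge3$ by Lemma \ref{L1}. So
$\eta_k(c-Ck^{-\gamma})$ is bounded above, and i) follows.
\end{proof}

\subsection{The direct method}

\begin{theorem}\label{T3}
For a given order sequence, the following are equivalent.
\begin{enumerate}[i)]
\item $\sup_k\eta_k<\infty$ and $\frac1N\sum_{k=1}^N\eta_k\to0$.
\item Every Lyapunov system is robustly asymptotically stable.
\item Every Lyapunov system of dimension at most two with $V(x)=|x|^2$ is
totally stable.
\end{enumerate}
\end{theorem}

Since ii) $\Rightarrow$ iii) is immediate, two implications need proof.

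\begin{proof}[Proof of i) $\Rightarrow$ ii)]
Fix $\varepsilon>0$ and put $K=\{V\le\varepsilon\}$. These compact convex sets
form a basis of neighbourhoods of the origin. Write $v=V(x)$ and $e=\E x+u$, so
that $\G x=f+e$.

\emph{Step 1: a small error cannot cause an exit from $K$.} Suppose that
$x(j)\in K$ for $j<k$ and $|e(k)|\le1$. Then $\bar x(k)\in K$, and by
\eqref{step} the point $x(k)$ lies in a fixed compact set $K'$. If
$x(k)\notin K$, convexity gives
\[
0<V(x(k))-V(\bar x(k))\le V'(x(k))\G x(k)\le-W(x(k))+C|e(k)|.
\]
But $W$ has a positive lower bound on $K'\setminus K$. Hence there is
$\gamma\in(0,1]$, independent of $k$, such that $|e(k)|\le\gamma$ implies
$x(k)\in K$.

\emph{Step 2: the error is small at late times.} Suppose again that $x(j)\in K$
for $j<k$. By \eqref{GL} and Lemma \ref{L1}, for $1\le j<k$,
\[
\R v(j)=\G v(j)-\E v(j)\le-W(x(j))+C(\eta_j+|u(j)|).
\]
The left sides sum to $\I v(k-1)-v(0)\ge-\varepsilon$. For each $\theta>0$, one
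has $|x|\le\theta+C_\theta W(x)$ on $K$. Therefore
\begin{equation}\label{mean}
\frac1k\sum_{j<k}|x(j)|\le\theta+\frac{C'_\theta}{k}
\Big(1+\sum_{j=1}^{k-1}(\eta_j+|u(j)|)\Big).
\end{equation}
By i), the right side is at most $2\theta$ when $k$ is large and $\sup|u|$ is
small. Since $\eta$ is bounded, Lemma \ref{L2} then gives
$|\E x(k)|\le C\theta^{1-\nu}$. Choosing $\theta$ small, we obtain $k_0$ and
$\delta>0$ such that $|e(k)|\le\gamma$ whenever $k\ge k_0$,
$\sup|u|\le\delta$, and $x(j)\in K$ for $j<k$.

\emph{Step 3: stability and convergence.} Apply \eqref{step} finitely many
times. After decreasing $\delta$, the conditions $|x(0)|\le\delta$ and
$\sup|u|\le\delta$ ensure that $x(k)\in K$ for $k<k_0$. Steps 1 and 2 then give
$x(k)\in K$ for all $k$. This proves total stability.

If also $u\to0$, then \eqref{mean} and Lemma \ref{L2} give $e\to0$. Let
$\ell=\limsup v(k)$. By \eqref{hp}, $\limsup\bar v(k)\le\ell$. By \eqref{GL},
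\[
W(x(k))\le\bar v(k)-v(k)+C|e(k)|.
\]
Along a subsequence on which $v(k)\to\ell$, we get $W(x(k))\to0$ and hence
$x(k)\to0$. Thus $\ell=0$.
\end{proof}

For the converse we construct a planar system whose coordinates take turns. The
past of one coordinate excites it through $\E$. A rotation, which is invisible
to $V$, uses this excitation to build a larger past in the other coordinate.

\begin{proof}[Proof of iii) $\Rightarrow$ i)]
By Theorem \ref{T2}, $\eta$ is bounded. Choose $H\ge1$ with
$\sum_{n=1}^{k-1}|d_{k,n}|\le H$ for all $k$. Suppose that the Ces\`aro means of
$\eta$ do not tend to zero. Then there are $\sigma>0$ and arbitrarily large $N$
for which
\[
T=\{k\in[\sigma N,N]:\eta_k\ge\sigma\}
\]
has at least $\sigma N$ elements.

\emph{Step 1: the trajectory.} Fix $J\ge2$ and take such an $N$ large. Below,
$o(1)$ refers to $N\to\infty$ with $J$ fixed, uniformly in time. Since
$\sum_j1/(4j^2)<1/2$, we can choose adjacent integer intervals
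$P_J<P_{J-1}<\dots<P_1$ in $[\sigma N,N]$ and sets $T_j\subset T\cap P_j$ with
\[
|T_j|\ge\frac{\sigma N}{4j^2},\qquad \min T_j\ge\min P_j+\sqrt N .
\]
By Lemma \ref{L1}, there is $c_1\in(0,1]$, independent of $j,J,N$, such that
\begin{equation}\label{past}
|\E\mathbf 1_{T_{j+1}}(k)|\ge8c_1j^{-2}\qquad(k\in T_j,\ j<J).
\end{equation}
Put $\Lambda=2H/c_1$ and
\[
\Lambda_j=\Lambda j^2,\qquad \lambda_j=(c_1/\Lambda)^2j^{-8},\qquad a_j=a2^{-j}.
\]
Since $l^{12}2^{-l}$ is bounded, we can fix $a\in(0,1]$, independently of $J$ and
$N$, so that
\begin{equation}\label{choice}
\max_{l\ge j}3Ha_l/\lambda_l\le\tfrac12\sqrt{\lambda_j}\qquad(j\ge1).
\end{equation}

Let $x=(x_1,x_2)$ vanish before $P_J$. On $P_j$, denote by $z$ the coordinate
whose index has the parity of $j$, and by $y$ the other coordinate. Define them
there by
\[
\R z=-\lambda_j(z-a_j\mathbf 1_{T_j}),\qquad \R y=-\Lambda_jy .
\]
Thus each fixed coordinate $\xi$ solves $\R\xi=-\gamma(k)(\xi-r(k))$. The gain
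$\gamma$ is constant on each $P_j$, and on that interval $\gamma\ge\lambda_j$ and
$0\le r\le a_j$. Set $r=0$ before $P_J$.

\emph{Step 2: an upper bound.} Let $k\in P_j$ and suppose that $|\xi|\le1$ before
time $k$. Summing $\xi-r=-\gamma^{-1}\R\xi$ interval by interval and using
\eqref{sum}, we see that its partial sums before time $k$ are
$O(N^{1-\mu})$. Lemma \ref{L2} gives
\begin{equation}\label{track}
\E\xi(k)=\E r(k)+o(1).
\end{equation}
Since $r\le a_j$ up to time $k$, this implies $|\E\xi(k)|\le2Ha_j$ for large $N$.
Now $(1+\gamma)\xi=\bar\xi+\E\xi+\gamma r$, so
\[
|\xi(k)|\le\max\Big\{\max_{i<k}|\xi(i)|,\ 3Ha_j/\lambda_j\Big\}.
\]
Induction and \eqref{choice} show that $|\xi|\le\frac12\sqrt{\lambda_j}\le1$ on
$P_j$. Hence \eqref{track} holds on all the intervals, and
\begin{equation}\label{upper}
|x|^2\le\lambda_j/2\quad\text{on }P_j.
\end{equation}

\emph{Step 3: a lower bound.} Let $j<J$ and $l=\min P_j$. On $P_j$ one has
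$(1+\Lambda_j)y=\bar y+\E y$. The times before $l$ contribute at most
$C\omega_\mu(i-l)$ to $|\bar y(i)|$. Lemma \ref{L3}, applied to $|y|$ restricted
to $P_j$, therefore gives
\[
|y(i)|\le\frac{2Ha_j}{\Lambda_j}+C_J\,\omega_\mu(i-l)
=c_1a_jj^{-2}+C_J\,\omega_\mu(i-l)\qquad(i\in P_j).
\]
Let $k\in T_j$. Splitting the sum for $\bar y(k)$ at $n=\sqrt N/2$, we obtain
$|\bar y(k)|\le c_1a_jj^{-2}+o(1)$.

The reference signal of the coordinate $y$ satisfies
$r\ge a_{j+1}\mathbf 1_{T_{j+1}}$, and the coefficients of $\E$ at time $k$ have
one sign. So \eqref{past} and \eqref{track} give
$|\E y(k)|\ge4c_1a_jj^{-2}-o(1)$. For large $N$, it follows that
\begin{equation}\label{lower}
|y(k)|\ge\frac{2c_1a_jj^{-2}}{1+\Lambda_j}\ge\sqrt{\lambda_j}\,a_j
\qquad(k\in T_j,\ j<J).
\end{equation}

\emph{Step 4: the system.} Let $u$ equal $\lambda_Ja_J$ in the coordinate $z$ on
$T_J$, and let it be zero otherwise. Put $F=\R x-u$. On $T_j$ with $j<J$,
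\eqref{lower} and \eqref{upper} give
\[
\begin{split}
x^{\rm T}F&=-\Lambda_jy^2-\lambda_jz^2+\lambda_ja_jz\\
&\le-y^2-\tfrac12\lambda_jz^2+\tfrac12\lambda_ja_j^2
\le-\tfrac12\lambda_j|x|^2\le-|x|^4 .
\end{split}
\]
At the other times in the intervals, the term $\lambda_ja_jz$ is absent and the
same conclusion holds. Also, $F(k)=0$ whenever $x(k)=0$.

Thus $w=F+|x|^2x$ satisfies $x^{\rm T}w\le0$. At times in the intervals with
$x(k)\ne0$, put
\[
A_k=\frac{wx^{\rm T}-xw^{\rm T}+(x^{\rm T}w)\Id}{|x|^2},
\]
with $x$ and $w$ evaluated at $k$. Then $A_kx(k)=w(k)$ and
$A_k+A_k^{\rm T}\le0$.

Carry out this construction for every $J\ge2$, choosing $N=N_J$ so that the
windows $[\sigma N_J,N_J]$ are disjoint. Put $A_k=0$ at all remaining times. The
single vector field
\[
f(k,x)=A_kx-|x|^2x
\]
satisfies $x^{\rm T}f(k,x)\le-|x|^4$. For each $J$, it has a solution with
$x(0)=0$ and $\sup|u|\le2^{-J}$. By \eqref{lower}, this solution reaches
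$|x|\ge\sqrt{\lambda_1}\,a_1$, a level independent of $J$. This contradicts iii).
\end{proof}

\begin{remark}\label{RG}
If $\R$ is replaced by $\G$ in \eqref{sys}, then $e=u$, and Steps 1 and 3 of the
sufficiency proof need no condition on $\eta$. So the direct method is valid for
Gr\"unwald--Letnikov systems with every order in $[\mu,\nu]$. The agreement
between the two definitions at constant order does not extend to varying order,
even at the level of stability.
\end{remark}

\subsection{Critical exponents without disturbances}

In this subsection $u=0$. Faster variation of the order is then possible, and
the admissible speed depends on the degree of the nonlinearity. The case
$\rho=0$ below allows every order sequence in $[\mu,\nu]$.

\begin{theorem}\label{T4}
Let $|\alpha_k-\alpha_{k-1}|\le Dk^{-\rho}$ with $0\le\rho\le1$. Consider a
Hurwitz system with $|g(k,x)|\le M|x|^q$, where $q>1$ and
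\[
q(\mu+\rho)>1.
\]
Then for every $s\in(0,\mu+\rho)$ there are $\delta,C>0$ such that
$|x(0)|\le\delta$ implies
\[
|x(k)|\le C|x(0)|(k+1)^{-s}.
\]
The constants depend on the order only through $\mu,\nu,\rho,D$.
\end{theorem}
\begin{proof}
It suffices to treat $s=\beta+\rho$ with $0<\beta<\mu$ and $qs>1$. Let
$\Phi(k,j)$ be the response matrix of the linear system. That is,
$x(k)=\Phi(k,j)v$ solves $\R x=Ax+\mathbf 1_{\{j\}}v$ for $k\ge0$.

Take $|v|=1$ and put $Y=\I x$. Since $\I\R=\G\I$, we have
$\G Y=AY+h_{k-j}(\alpha_k)v$ for $k\ge j$. By \eqref{norm} and Lemma \ref{L3},
$|Y(k)|\le C\omega_\mu(k-j)$. Moreover,
$x=A^{-1}(\nabla Y-\mathbf 1_{\{j\}}v)$ and
\[
\E\nabla Y(k)=\sum_{n=1}^{k-1}(d_{k,n}-d_{k,n-1})Y(k-1-n).
\]
So \eqref{d2}, \eqref{d3} and \eqref{conv} give
$|\E x(k)|\le C\omega_\rho(k)\omega_\beta(k-j)$.

Now apply \eqref{norm} to $\G x=Ax+\mathbf 1_{\{j\}}v+\E x$. For the impulse, use
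Lemma \ref{L3} with exponent $1+\mu$. For $\E x$, note that
$\omega_\rho(k)\asymp\min\{\omega_\rho(j),\omega_\rho(k-j)\}$ when $k\ge j$. Use
the lemma with exponents $\beta$ and $\beta+\rho$, and take the smaller bound.
The result is
\[
|\Phi(k,j)|\le C\big[\omega_{1+\mu}(k-j)+\omega_\rho(k)\omega_\beta(k-j)\big].
\]
Since $qs>1$, it follows from \eqref{conv} that
\begin{equation}\label{green}
|\Phi(k,0)|\le C\omega_s(k),\qquad
\sum_{j=0}^k|\Phi(k,j)|\,\omega_{qs}(j)\le C\omega_s(k).
\end{equation}

A solution of the nonlinear system satisfies
\[
x(k)=\Phi(k,0)(\Id-A)x(0)+\sum_{j=1}^k\Phi(k,j)g(j,x(j)).
\]
The term $j=k$ has norm at most $|x(k)|/2$, because $\Phi(k,k)=(\Id-A)^{-1}$ and
$|g|\le\lambda|x|/2$. By \eqref{green}, the numbers $m_k=|x(k)|/\omega_s(k)$
satisfy
\[
m_k\le C_1|x(0)|+C_1\max_{j<k}m_j^q
\]
with some $C_1\ge1$. If $(2C_1|x(0)|)^q\le|x(0)|$, induction gives
$m_k\le2C_1|x(0)|$.
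\end{proof}

In particular, linear Hurwitz systems are asymptotically stable for every order
in $[\mu,\nu]$. The next theorem shows that a higher order term can destroy this
stability.

\begin{theorem}\label{T5}
Let $\lambda,m,M,r_0>0$ and $q\ge1$. Consider the scalar system
\[
\R x=-\lambda x+g(x),\qquad m|x|^q\le g(x)\le M|x|\quad\text{for }|x|\le r_0 .
\]
Put $T=\{k\ge2:\alpha_{k-1}=\mu\}$ and
$Q_N=\sum_{k\in T,\,k\le N}(\eta_k/k)^q$. Assume that either $q>1$ and
$Q_N\to\infty$, or $q=1$ and $Q_N/\log N$ is unbounded. Then no solution with
$x(0)>0$ remains in $[-r_0,r_0]$ for all time.
\end{theorem}
\begin{proof}
Suppose that such a solution exists. Constants may now depend on it. Put
$b(0)=(1+\lambda)x(0)$ and $b(k)=g(x(k))$ for $k\ge1$. For all $k\ge0$,
\[
\R x=-\lambda x+b,\qquad c|x|^q\le b\le C|x|.
\]
The sequence $Y=\I x$ solves $(\G+\lambda)Y=\I b$. By Lemma \ref{L3} and
superposition,
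\begin{equation}\label{Y}
0\le Y\le C\,\omega_\mu*b .
\end{equation}
Let $\Xi=\omega_{1+\mu}*|x|$, which is bounded.

\emph{Step 1: the memory of $b$ keeps the state from being small.} We claim that
\begin{equation}\label{key}
0\le\E b(k)\le C\,\Xi(k)\qquad(k\in T).
\end{equation}
Let $k\in T$ and $\delta_k=\alpha_k-\mu\ge0$. Then $d_{k,n}\ge0$, which gives the
first inequality. For the second, write $\E b=\lambda\E x+\E\nabla Y$. By
\eqref{hp},
\[
|\E x|=|\G x+\lambda x-b|\le C\,\Xi .
\]
For an integer $L\ge1$, let $\chi_n=\min(n/L,1)$. Summation by parts gives
\[
\begin{split}
\E\nabla Y(k)={}&\sum_{n=1}^{k-1}(1-\chi_n)d_{k,n}\nabla Y(k-1-n)\\
&+\sum_{n=1}^{k-1}(\chi_nd_{k,n}-\chi_{n-1}d_{k,n-1})Y(k-1-n).
\end{split}
\]
The first sum involves only $n<L$, and $|\nabla Y|=|\R x|\le C|x|$. It is
therefore at most $C_L\Xi(k)$.

For the second sum, use $\chi_n-\chi_{n-1}\le\chi_n/n$ and
$\chi_n\le(n/L)^{\mu/4}$. By \eqref{d2} and \eqref{d3} with $\beta=\mu/2$, its
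coefficients are bounded in absolute value by
\[
C\chi_nd_{k,n}/n\le C\delta_kL^{-\mu/4}n^{-1-\mu/4}.
\]
With \eqref{Y} and \eqref{conv}, we obtain
\begin{equation}\label{absorb}
\E b(k)\le C_L\Xi(k)+CL^{-\mu/4}\delta_k(\omega_\mu*b)(k),
\end{equation}
where $C$ does not depend on $L$.

For $n\ge1$, we have
$h_n(\alpha_k)/h_n(\mu)\le(1-\alpha_k)/(1-\mu)\le1-\delta_k$, and so
$d_{k,n}\ge\delta_kh_n(\mu)$. Consequently,
\[
\delta_k(\omega_\mu*b)(k)\le C\,\E b(k)+b(k-1)+b(k)\le C\,\E b(k)+C\,\Xi(k).
\]
Inserting this into \eqref{absorb} and fixing $L$ large proves \eqref{key}.

\emph{Step 2: accumulation.} Put $B(k)=\sum_{j\le k}b(j)\ge b(0)>0$ and
\[
U(N)=\sum_{k\in T,\,k\le N}(\eta_k/k)^qB(k-2)^q .
\]
By \eqref{d1} and \eqref{key}, $(\eta_k/k)B(k-2)\le C\,\Xi(k)$ for $k\in T$.
Hence $U$ has bounded increments. Young's convolution inequality gives
\[
U(N)\le C\sum_{k\le N}\Xi(k)^q\le C\sum_{k\le N}|x(k)|^q\le CB(N)\le C(N+1).
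\]
The sequence $U$ is nondecreasing and eventually positive. Since its increments
are bounded, $U(k)\le CU(k-2)\le CB(k-2)$ for large $k$. For large $k\in T$ it
follows that
\[
\Big(\frac{\eta_k}k\Big)^q=\frac{U(k)-U(k-1)}{B(k-2)^q}
\le C\int_{U(k-1)}^{U(k)}\frac{{\rm d}t}{t^q}.
\]
Summing shows that $Q_N$ is bounded if $q>1$, and that $Q_N=O(\log N)$ if $q=1$.
Both conclusions contradict the hypothesis.
\end{proof}

\begin{corollary}\label{C1}
Let $u=0$, $\mu<\nu$ and $0\le\rho\le1$. Let $\mathcal O_\rho$ be the class of
orders in $[\mu,\nu]$ with $\alpha_k-\alpha_{k-1}=O(k^{-\rho})$.
\begin{enumerate}[i)]
\item All Lyapunov systems are asymptotically stable for all orders in
$\mathcal O_\rho$ if and only if $\mu+\rho>1$.
\item All autonomous $C^2$ Hurwitz systems are asymptotically stable for all
orders in $\mathcal O_\rho$ if and only if $\mu+\rho>1/2$.
\item For any nonconstant periodic order, some scalar autonomous Lyapunov system
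is unstable. For such an order, all autonomous $C^2$ Hurwitz systems are
asymptotically stable if and only if $\min_k\alpha_k>1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In $\mathcal O_\rho$ one has $\eta_k=O(k^{1-\mu-\rho}\log k)$. So Theorem
\ref{T3} gives sufficiency in i). Theorem \ref{T4} with $q=2$ gives sufficiency
in ii) and, with $\rho=0$ and $\mu=\min_k\alpha_k$, in iii).

For necessity, consider
\begin{equation}\label{fields}
f_1(x)=-2x+|x|,\qquad f_2(x)=-2x+\sqrt{1+x^2}-1 .
\end{equation}
Both satisfy $xf(x)\le-x^2$. For $q=1,2$, the field $f_q$ has the form required
in Theorem \ref{T5} with that $q$, for every $r_0$.

Take $\alpha_k=\mu$ for even $k$ and $\alpha_k=\mu+(\nu-\mu)k^{-\rho}$ for odd
$k$. This order belongs to $\mathcal O_\rho$, and for odd $k\ge3$,
\[
\eta_k/k\asymp k^{-\mu}\min(1,k^{-\rho}\log k).
\]
If $\mu+\rho\le1$, then $\eta_k\to\infty$ along odd $k$, so
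$Q_N/\log N\to\infty$ for $q=1$. If $\mu+\rho\le1/2$, then $Q_N\to\infty$ for
$q=2$. In each case, every solution with $x(0)>0$ is unbounded.

For a nonconstant periodic order, take $\mu=\min_k\alpha_k$. There is a residue
class on which $\alpha_{k-1}=\mu<\alpha_k$, and on it $\eta_k/k\sim k^{-\mu}$.
Theorem \ref{T5} always applies to $f_1$, and it applies to $f_2$ when
$\mu\le1/2$.
\end{proof}

\begin{remark}
The same alternating order, with $g(x)=|x|^q$ near the origin, shows that the
condition $q(\mu+\rho)>1$ in Theorem \ref{T4} is sharp for every $q>1$. The
mechanism resembles Fujita's critical exponent for the semilinear heat equation
\cite{Fujita}. Small solutions persist when the $q$th power of the linear
response is summable. Otherwise a nonlinearity of one sign accumulates.
\end{remark}

\section{Illustrative Examples}\label{S4}

The conclusions in this section follow from the theorems and do not rely on
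simulation.

\begin{example}
Take the non-Lipschitz vector field of \cite[Example 2]{Wei}:
\[
\R x_1=-x_1+x_2^{1/3},\qquad \R x_2=-x_1^{1/5}-x_2 .
\]
It is a Lyapunov system with $V=\frac56|x_1|^{6/5}+\frac34|x_2|^{4/3}$ and
$W=|x_1|^{6/5}+|x_2|^{4/3}$. Let $\alpha_k=0.7+0.1\sin\sqrt k$. By Theorem
\ref{T1}, the Lyapunov inequalities fail at infinitely many instants. However,
$\eta_k=O(k^{-0.1}\log k)$, so Theorem \ref{T3} gives robust asymptotic
stability.
\end{example}

\begin{example}
The vector field of \cite[Example 1]{Wei} gives
\[
\R x_1=-x_1+x_2^3,\qquad \R x_2=-x_1-x_2 .
\]
This is a Hurwitz system with $q=3$. By Theorem \ref{T4}, it is asymptotically
stable under arbitrary switching of the order within any compact subinterval of
$(1/3,1)$.
\end{example}

\begin{example}
The field $f_2$ in \eqref{fields} is analytic and satisfies $-3<f_2'<-1$
everywhere. Let the order switch periodically between $0.5$ and $0.9$, with any
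fixed dwell time. Then every solution of $\R x=f_2(x)$ with $x(0)>0$ is
unbounded. If $0.5$ is replaced by $0.51$, the origin is asymptotically stable.
By Remark \ref{RG}, the system $\G x=f_2(x)$ is asymptotically stable in both
cases.
\end{example}

\section{Conclusions}\label{S5}

For nabla Riemann--Liouville systems with order in a compact subinterval of
$(0,1)$, the Lyapunov inequalities, the direct method and the indirect method
have different ranges of validity. The range of the inequalities has been
determined exactly. So have the ranges of the two methods when stability is
required under small persistent disturbances. Without disturbances, sharp
thresholds have been obtained for power bounds on the variation of the order and
for periodic orders. A criterion for every individual order in the undisturbed
case, and the corresponding theory in continuous time, are not obtained here.

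\end{document}
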